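# The Condition Number of Semantic Mapping between Feature Spaces of Unequal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ReForm framework of Ye, Zhan, Jiang and Zhou carries a model from $d'$ old features to $d$ new ones by multiplying it with an optimal transport plan. When $d=d'$ the plan is a permutation and nothing is lost. We ask how much can be lost when $d\ne d'$, as measured by the worst condition number of the plan. Adding one feature gives exactly $\sqrt{d/2}$. Adding two gives $(32/27)^{d/6}$ up to a polynomial factor, and five is the worst number to add. Adding $k$ features, with $1\ll k\ll d$, gives $\big(\frac{1+\sqrt2}{2}\big)^{(1+o(1))(d/k)\log_2k}$.

The paper has four parts. We begin with the main theorem and its upper bounds (cf. Section 1). Next we construct plans attaining them (cf. Section 2) and explain the consequences for model reuse (cf. Section 3). Finally, we show that for $d>2d'$ the growth exponent depends on the arithmetic of $d/d'$, and that ill-conditioned plans are not rare (cf. Section 4).

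## 1 Theoretical Analysis of the Conditioning of Semantic Maps

In the setting of [1], an old model has weights $\hat W_0\in\mathbb R^{d'\times C}$ on its task-specific features. A cost matrix $Q$ compares these features with the $d$ new ones. A plan minimizing $\langle T,Q\rangle$ over

$$\mathcal T=\Big\{T\ge0,\ T\mathbf 1=\tfrac1d\mathbf 1,\ T^\top\mathbf 1=\tfrac1{d'}\mathbf 1\Big\}$$

then supplies the prior $dT\hat W_0$ for the new task. For generic $Q$ the minimizer is unique and is a vertex of $\mathcal T$. Conversely, every vertex is the unique minimizer for some $Q$. We therefore call $P=dT$ a *semantic map* whenever $T$ is a vertex.

We use two classical facts [2]. A transport plan is a vertex if and only if its bipartite support graph is a forest. If the margins are integers, so are the entries of every vertex.

Transposition preserves condition numbers, so assume $d'<d$ and write

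$$m=d',\qquad n=d,\qquad k=n-m,\qquad \epsilon=k/m,\qquad r=n/m=1+\epsilon .$$

The rows of $P$ (new features) sum to $1$, and its columns (old features) sum to $r$. Let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values. Jensen's inequality gives $\sigma_1=\sqrt r$, attained by constant vectors. We study

$$\kappa(P)=\sigma_1/\sigma_m,\qquad K(m,n)=\max_P\kappa(P).$$

Let $h(x)=-x\log x-(1-x)\log(1-x)$, so that $h'(x)=\log\frac{1-x}x$. Define

$$c_k=\frac1k\Big(\log2-h\big(\tfrac1{k+1}\big)\Big),\qquad \gamma=\log_2\frac{1+\sqrt2}2=0.27155\ldots$$

Implied constants in Sections 1 and 2 are absolute.

**Theorem 1.** Let $1\le k\le m$ and $n=m+k$.

(a) Every semantic map has full column rank, and at most $k-1$ of its singular values are smaller than $\sqrt{2k/n}\,\sigma_1$. Moreover, $K(m,m+1)=\sqrt{(m+1)/2}$.

(b) For $2\le k\le5$, we have $\log K(m,n)=c_km+O(\log m)$. In particular, $K(m,m+2)=(32/27)^{m/6}m^{O(1)}$.

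(c) Uniformly over $2\le k\le m$, we have $\log K(m,n)\ge 2c_2m/k-O(1)$ and

$$\log K(m,n)=\frac mk\big(\gamma\log k+O(1)\big)+O(\log m).\tag{1}$$

(d) For all large $m$, the maximum of $K(m,\cdot)$ over all larger dimensions is attained only at $m+5$. It equals $(5^{1/6}3^{-1/5})^m\,m^{O(1)}$.

The proof has three steps. An inequality for a single row gives (a). A vector that $P$ nearly annihilates is then converted into a labelled tree with few leaves. Finally, we bound the decay such a tree can produce, by a greedy descent for small $k$ and by a potential function for large $k$. The lower bounds in (b) and (c) are derived in Section 2.

*Proof:* Let $\deg j$ be the number of positive entries in column $j$. Since $r>1$, every column has $\deg j\ge2$. A forest has at most $m+n-1$ edges, so

$$\sum_j(\deg j-2)\le k-1.\tag{2}$$

**Lemma 1.** For every $f\in\mathbb R^m$, $\|Pf\|_2^2\ge\sum_j(2r-\deg j)f_j^2$.

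Let $x_1\ge\dots\ge x_b$ be the positive entries of one row, and relabel $f$ accordingly. Summing over the rows, it suffices to show

$$\Big(\sum_{j\le b} x_jf_j\Big)^2\ge\sum_{j\le b}(2x_j-1)f_j^2 .\tag{3}$$

This is clear if $b=1$ or $x_1\le1/2$. Otherwise, put $y=1-x_1$ and $\bar f=\sum_{1<j\le b}x_jf_j/y$. We have the identity

$$(x_1f_1+y\bar f)^2=(2x_1-1)(f_1^2-\bar f^2)+(yf_1+x_1\bar f)^2 .\tag{4}$$

Since $\bar f^2\le\sum_{1<j\le b}f_j^2$, and $1-2x_1\ge2x_j-1$ for $j>1$, Eq. 3 follows. This proves the lemma.

By Eq. 2, at least $m-k+1$ columns have degree two. For $f$ supported on them, Lemma 1 gives $\|Pf\|_2^2\ge2\epsilon\|f\|_2^2$. Hence $\sigma_{m-k+1}^2/\sigma_1^2\ge2k/n$.

For equality when $k=1$, take

$$P_{jj}=\frac{m-j+1}m,\qquad P_{j+1,j}=\frac jm,\qquad f_j=(-1)^j\binom{m-1}{j-1}.\tag{5}$$

Here $(i-1)f_i+(m-i+1)f_{i-1}=0$, so the last square in Eq. 4 vanishes in every row with two entries. Thus Lemma 1 is tight. This proves (a), except for full rank, which follows from the next lemma.

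A *flow tree* is a finite rooted tree whose non-root nodes have labels $x_i\in(0,1]$, subject to two conditions.

- The labels of the children of the root sum to at least $1$.
- Every other internal node $i$ has $x_i<1$, and the labels of its children sum to at least $x_i+\epsilon$.

For a non-root node $i$, let $A_i$ be the product of $x/(1-x)$ over the labels strictly between the root and $i$. The *weight* of a leaf $i$ is $w_i=x_iA_i>0$.

**Lemma 2.** For every semantic map $P$, there is a flow tree with at most $k+1$ leaves such that $\kappa(P)\le en^{3/2}/w_i$ for every leaf $i$.

To prove this, take a right singular vector $f$ for $\sigma_m$ with $|f_{j_0}|=\|f\|_\infty=1$. Put $\eta=\|Pf\|_\infty\le\sigma_m\sqrt m$. Root the component of $j_0$ in the support forest at $j_0$.

We associate an old feature with every internal node of the flow tree, starting with $j_0$ at its root. If a node is associated with $j$, its children are the children $i$ of $j$ in the forest, labelled $x_i=P_{ij}$. Such a child is declared a leaf if $x_i|f_j|\le n\eta$. Otherwise, the children $j'$ of $i$ in the forest satisfy

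$$\sum_{j'}P_{ij'}|f_{j'}|\ge x_i|f_j|-\eta\ge(1-1/n)\,x_i|f_j|>0 .$$

Their entries sum to $1-x_i$. Thus $x_i<1$, and some $j'$ has

$$|f_{j'}|\ge(1-1/n)\frac{x_i}{1-x_i}|f_j|.$$

Associate this $j'$ with $i$. The labels of its children sum to $r-P_{ij'}\ge x_i+\epsilon$, as required.

The number of leaves is $2+\sum(\deg j-2)$, where the sum runs over the associated old features. By Eq. 2 it is at most $k+1$. Since $(1-1/n)^{n-1}\ge1/e$, every leaf satisfies $w_i\le en\eta$. Hence $\eta>0$ and $\kappa(P)\le\sqrt n/\eta\le en^{3/2}/w_i$, which proves the lemma.

It remains to find a leaf of large weight. We first do so for small $k$. Let $h'_+$ equal $h'$ on $(0,1/2]$ and zero afterwards, and set

$$g(z)=\max_{\ell=1,2,\dots}\ell\,h'_+(\ell z).$$

This function is nonincreasing and vanishes for $z\ge1/2$.

For a node $i$, let $\ell_i$ count the leaves at or below it, and put $z_i=x_i/\ell_i$. Descend from the root, always to a child with the largest $z_i$, and number the visited nodes $1,2,\dots$ By averaging,

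$$z_1\ge\frac1{k+1},\qquad z_{t+1}\ge z_t+\frac{\epsilon}{\ell_t}.$$

Therefore

$$h'(x_t)\le\frac{g(z_t)}{\ell_t}\le\frac1\epsilon\int_{z_t}^{z_{t+1}}g(z)\,dz+g(z_t)-g(z_{t+1}).$$

Sum this along the path. The final leaf has label at least $1/(k+1)$, so Lemma 2 gives

$$\log K(m,n)\le\frac mk\int_{1/(k+1)}^{1/2}g(z)\,dz+g\big(\tfrac1{k+1}\big)+O(\log n).\tag{6}$$

For $1/6\le z\le1/2$, the terms with $\ell\ge3$ in $g$ vanish. The term $\ell=2$ is at most $h'(z)$, because $(1-2z)^2\le4z(1-z)$ on this interval. Thus $g=h'$ there, and Eq. 6 is the upper bound in (b).

For large $k$ we use the following potential.

**Lemma 3.** There are an increasing subadditive function $\psi$ with $x\le\psi(x)\le2x$, and a constant $c\ge1$, such that for all $0<x<1$ and $0<\epsilon\le1$,

$$\psi(x+\epsilon)\ge\Big(\frac{1-x}x\Big)^p\psi(x),\qquad\text{where }\ \frac1p=\frac\gamma\epsilon+c.\tag{7}$$

To construct $\psi$, let $x_*=(2-\sqrt2)/4$ and $L=\log(1+\sqrt2)$. Using $h(x)=xh'(x)-\log(1-x)$, we find

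$$h'(x_*)=2L,\qquad h'(2x_*)=L,\qquad h(2x_*)-h(x_*)=\gamma\log2.\tag{8}$$

Put $a=\gamma/(2L)-x_*=0.0076\ldots$, and define

$$\psi(x)=\begin{cases}2x,&0\le x\le a,\\ x+a,&a\le x\le x_*,\\ (x_*+a)\,e^{(h(x)-h(x_*))/\gamma},&x_*\le x\le2x_*,\\ x+2a,&x\ge2x_*.\end{cases}$$

By Eq. 8, $\psi$ is continuous and $\psi'(x_*)=\psi'(2x_*)=1$.

*Subadditivity.* On the third piece, $\psi'\le\psi(2x_*)h'(x_*)/\gamma=2$. Writing $t=h'(x)$, we have $h''(x)=-4\cosh^2(t/2)$. So $\psi''$ has the sign of $t-2\sqrt\gamma\cosh(t/2)$, which is concave in $t$ and positive at $t=2L$. Hence $\psi'$ first increases and then decreases on this piece, and it stays at least $1$.

It follows that $\Delta(x)=\psi(x)-x$ is nondecreasing and $1$-Lipschitz, with $\min(x,a)\le\Delta(x)\le2a$. If $x\le a$, then $\Delta(x+y)\le x+\Delta(y)=\Delta(x)+\Delta(y)$. If $x,y\ge a$, then $\Delta(x+y)\le2a\le\Delta(x)+\Delta(y)$. Thus $\psi$ is subadditive.

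*Growth.* The function $\rho=\psi/\psi'$ is Lipschitz on $[a,\infty)$, say with constant $\Lambda$. We claim that $\rho h'\le\gamma$ on $[a,1)$. Equality holds on the third piece, so it suffices to check monotonicity on either side of it.

- On the second piece, $(\rho h')'=h'(x)-\frac{1+a/x}{1-x}$. This exceeds $2.9-2.2$ for $x\le0.05$, and exceeds $1.7-1.4$ for $0.05\le x\le x_*$.
- On the fourth piece, $(\rho h')'\le L-1<0$.

Now let $G=\log\big(\psi(x+\epsilon)/\psi(x)\big)>0$. We need $h'(x)/G\le\gamma/\epsilon+O(1)$, which is trivial for $x\ge1/2$. For $a\le x<1/2$, we have $G\ge\epsilon/(\rho(x)+\Lambda\epsilon)$, so

$$h'(x)/G\le\gamma/\epsilon+\Lambda h'(a).$$

For $x<a$, the bounds $\psi'\ge1$ and $\psi(y)\le2y$ give $G\ge\frac12\log(1+\epsilon/x)$. If $x\le\epsilon^2$, this yields $h'(x)/G\le4$. Otherwise,

$$\frac{h'(x)}G\le2\Big(1+\frac x\epsilon\Big)\log\frac1x\le4\log\frac1\epsilon+\frac{2a\log(1/a)}\epsilon\le\frac\gamma\epsilon+O(1),$$

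since $2a\log(1/a)<0.1$. This proves the lemma.

Assign the value $\psi(x_i)A_i^p$ to each non-root node of the tree in Lemma 2. The values of the children of the root sum to at least $1$. By subadditivity and Eq. 7, replacing a node by its children cannot decrease this sum. Since $p\le1$, a leaf has value at most $2w_i^p$. Some leaf therefore has $w_i^p\ge1/(2k+2)$, and

$$K(m,n)\le en^{3/2}(2k+2)^{\gamma m/k+c}.\tag{9}$$

This is the upper bound in (c).

For (d), the constants $c_2,c_3,c_4,c_5$ are approximately $0.02832$, $0.04360$, $0.04819$ and $0.04852$. The inequality $\log y\le\beta y-1-\log\beta$ with $\beta=0.28$ gives

$$xh'(x)\le\beta-x(1+\beta+\log\beta)\le0.28 .$$

Hence $g(z)\le0.28/z$. For each fixed $k\ge6$, the coefficient of $m$ in Eq. 6 is then at most

$$\frac1k\Big(5c_5+0.28\log\frac{k+1}6\Big)\le\frac1k\Big(5c_5+\frac{0.28}6(k-5)\Big)<c_5 .$$

For $k$ between a large constant and $m$, Eq. 9 gives $\log K\le0.04m+O(\log m)$. For $k>m$, Theorem 2(a), proved independently below, gives $K\le(2m+1)\sqrt m$. Together with (a) and (b), these bounds prove (d). ∎

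**Remark 1.** Earlier work on these plans concerns their supports. Klee and Witzgall [2] study the vertices combinatorially. Hosseini and Steinerberger [3], and Johnson and Steinerberger [4], bound the number of points among which mass is split, and thus show that such plans resemble maps. Theorem 1 shows that this resemblance does not control the spectrum. When $k=2$, all columns but one have just two positive entries, yet $\kappa$ can be exponential. We know of no earlier determination of $K(m,n)$ when $m\nmid n$. The sensitivity of a plan to its input data, studied for example in [5], is a different question.

**Remark 2.** The matrix in Eq. 5 is the degree elevation matrix for Bernstein polynomials [6], and we claim no novelty for its singular values. Part (a) says that no other cost matrix produces a worse map.

**Remark 3.** The jointly learned version of ReForm adds a quadratic term to $\lambda_2\langle T,Q\rangle$, and its solution need not be a vertex. However, a linear objective grows linearly away from a unique minimizer on a polytope, while the added term is Lipschitz. The two plans therefore coincide once $\lambda_2$ is large enough, as in [7].

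## 2 Derivation of the Extremal Maps

This section proves the lower bounds in Theorem 1. The entries of a forest plan are forced by the sizes of its subtrees, so we cannot choose labels directly. We choose sizes instead. The construction works for all $n>m$.

For an integer $s\ge0$, define

$$\xi(s)=\lfloor sr\rfloor+1-sr\in(0,1].$$

A *branch of size $s$* consists of $s$ old features and $sr+\xi(s)$ new features. One new feature, its *head*, is joined to an old feature outside the branch by the entry $\xi(s)$. This entry is the label of the branch.

Start with one old feature as the root, and attach branches whose sizes satisfy

$$\sum_c s_c=m-1,\qquad\sum_c\xi(s_c)=r.\tag{10}$$

Each branch of size $s$ is then treated in one of two ways.

*Filling.* Use any vertex of the transportation problem inside the branch, with row sum $1-\xi(s)$ at the head. This problem is balanced by the definition of $\xi$.

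*Expansion,* allowed when $\xi(s)<1$, which implies $s\ge1$. Join the head to one old feature of the branch by the entry $1-\xi(s)$. Attach to that feature smaller branches with

$$\sum_c s_c=s-1,\qquad\sum_c\xi(s_c)=\xi(s)+\epsilon.\tag{11}$$

These equations make all margins and all feature counts correct. The resulting support is a forest, so we obtain a semantic map. Its heads form a flow tree whose leaves correspond to the filled branches.

Since $\xi(s)\equiv-sr\pmod1$, the second condition in Eq. 10 or Eq. 11 follows modulo $1$ from the first. We may thus choose all sizes but the last freely, provided the remaining size is nonnegative and the remaining label lies in $(0,1]$.

**Lemma 4.** The resulting map satisfies $\kappa(P)\ge\big(\sum_{\text{leaves }i}w_i^2\big)^{-1/2}$.

*Proof:* Set $f=1$ at the root. When passing through an expanded head with label $x$, multiply the value of $f$ by $-x/(1-x)$. Set $f=0$ inside filled branches. Then $Pf$ vanishes except at the heads of filled branches, where it equals $\pm w_i$. Finally, $\|f\|_2\ge1$ and $\sigma_1\ge1$. ∎

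We may assume that $\epsilon$ is below a small absolute constant, since otherwise the error terms in Theorem 1 absorb the claimed lower bounds. Expansion with one child is possible whenever $\xi(s)+\epsilon\le1$, and it raises the label by $\epsilon$. Suppose that we raise a label in this way from $x$ to $y$, within $[0.1,0.6]$. By a Riemann sum estimate, $A_i$ is multiplied by

$$\exp\Big(-\frac{h(y)-h(x)}\epsilon+O(1)\Big).\tag{12}$$

**Stars.** Let $3\le b\le\min(k+1,6)$. Attach to the root $b-1$ branches of size $\lfloor(1-1/b)/\epsilon\rfloor$. They use at most $(1-1/b)m$ old features, and a last branch takes the rest. All $b$ labels are $1/b+O(\epsilon)$. Raise each label until it first exceeds $1/2$, and then fill the branch. Lemma 4 and Eq. 12 give

$$\log K(m,n)\ge\frac mk\big(\log2-h(1/b)\big)-O(1).$$

Taking $b=k+1$ completes (b). Taking $b=3$ gives the first assertion of (c).

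**Binary trees.** For Eq. 1, we may also assume that $k$ exceeds a large constant. Since $\xi(s+1)\equiv\xi(s)-\epsilon\pmod 1$, any $\lceil1/\epsilon\rceil$ consecutive sizes contain one whose label is within $\epsilon$ of a prescribed value in $[0.1,0.5]$. We can therefore start with four branches of sizes $m/4+O(1/\epsilon)$ and labels $1/4+O(\epsilon)<2x_*$.

A *round* treats each current branch, of size $s$, as follows. First raise its label until it exceeds $2x_*$. Then expand it into two branches with sizes $s/2+O(1/\epsilon)$ and labels $x_*+O(\epsilon)$. Label errors do not accumulate, because each split occurs within $\epsilon$ of $2x_*$.

After $t$ rounds all sizes are $m2^{-t-2}+O(1/\epsilon)$. Since $m\epsilon=k$, we can perform $D=\log_2k-O(1)$ rounds before filling the $2^{D+2}$ remaining branches. The first round does not increase $A_i$. By Eq. 8 and Eq. 12, each later round multiplies it by $2^{-\gamma/\epsilon+O(1)}$. Lemma 4 now gives

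$$\log K(m,n)\ge\frac{(D-1)\gamma\log2}\epsilon-O(D)\ge\frac mk\big(\gamma\log k-O(1)\big)-O(\log k).$$

This completes the proof of Theorem 1.

**Remark 4.** The stars arise from evenly spaced meta-features in the plane, with squared distance as the cost. Take $k+1$ rays from the origin. Place old features at the origin and at distances $1,\dots,s$ along each ray, and new features at distances $\frac12,\dots,s+\frac12$. The fully expanded star uses exactly the pairs at the minimum distance $\frac12$, so it is the unique optimal plan. Three rays with $s=333$ give a map from $1000$ to $1002$ features with $\kappa>10^{12}$. By contrast, every map from $1000$ to $1001$ features has $\kappa<23$.

**Remark 5.** Alternating vectors that cancel row by row are a familiar device. On chains they are the localized modes of Su, Schrieffer and Heeger [8]. On trees they are used by Guruswami, Manohar and Mosheiff [9] for sparse biregular matrices. The work here lies in optimizing them under the transport constraints and proving that nothing does better.

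## 3 Discussion

The task-specific dimensions of the five Amazon tasks in [1] lie between $505$ and $744$, with $|d-d'|$ between $4$ and $52$. This is the range of ratios described by Theorem 1, although we make no claim about the particular plans computed there.

**Adding features:** For a fixed plan, the ridge solution of ReForm is a $1$-Lipschitz function of its prior. Under the maps of Section 2, two old models at distance one can thus lead to new models at distance $e^{-\Omega(m/k)}$, whatever the few-shot data are. On the other hand, Theorem 1(a) confines such losses to at most $k-1$ directions. Its proof also identifies a safe subspace, namely the weights supported on columns of degree two.

**Removing features:** When $d<d'$, transposition shows that every semantic map is onto. Every prior is then the image of some old model, but a prior of unit norm may require an old model of exponentially large norm.

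**What remains open:** For fixed $k\ge6$ we have proved exponential growth, but not its exact rate. For a fixed ratio $r\in(1,2)$, Eq. 1 gives $K=m^{\gamma/(r-1)+O(1)}$, which determines the exponent only within an absolute constant.

## 4 Additional Results

### 4.1 Proportional Dimensions

When the number of features more than doubles, the exponent can be found exactly.

**Theorem 2.**

(a) If $n>2m$, then $K(m,n)\le\frac n{n-2m}\sqrt m$.

(b) Let $m\to\infty$ with $n/m=u/v\ge2$ fixed and in lowest terms. If $u<v(v-1)$, then

$$K(m,n)=m^{\theta+o(1)},\qquad\theta=\frac{\log(v-1)}{\log(u-v+1)}-\frac12\in\Big(0,\frac12\Big).$$

Otherwise $u>v(v-1)$, and

$$K(m,n)\to\frac{\sqrt{uv}}{\sqrt{u-v+1}-v+1}.$$

(c) Let $m\to\infty$ with $n/m\to r_0$ irrational. If $r_0>2$, then $K(m,n)=m^{1/2+o(1)}$. If $1<r_0<2$, then $\liminf\log K/\log m>1/2$.

*Proof:* Write $r=u/v$ in lowest terms and put $b=u-v+1$. By integrality, every positive entry of $P$ is at least $1/v$. Root each support component at an old feature. Split $P=P_1+P_2$, where $P_1$ holds the entry joining each new feature to its parent.

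The matrix $P_2$ has row sums at most $1-1/v$ and at most one positive entry per column. Its norm on every $\ell_q$, $q\ge1$, is therefore at most $1-1/v$. The matrix $P_1$ has one positive entry per row and column sums at least $b/v$, so $\|P_1f\|_q^q\ge bv^{-q}\|f\|_q^q$. Hence

$$\|Pf\|_q\ge\frac{b^{1/q}-v+1}v\|f\|_q .$$

For $1\le q\le2$, comparison with the Euclidean norm gives

$$K(m,n)\le\frac{\sqrt{uv}\;n^{1/q-1/2}}{b^{1/q}-v+1}\tag{13}$$

whenever the denominator is positive. Taking $q=1$ proves (a). The two upper bounds in (b) follow by letting $q\uparrow\log b/\log(v-1)$ and by taking $q=2$, respectively.

For the lower bounds in (b), the case $v=1$ is trivial. For $v\ge2$, any $v$ consecutive sizes include one with label $1/v$. Use Section 2 with $u$ branches at the root and $b$ branches at each expansion. Give them all the label $1/v$, and sizes that are equal up to a constant depending on $u$ and $v$. This can be continued to depth $D=\log_bm-O(1)$.

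There are $ub^{D-1}$ leaves, each of weight $v^{-1}(v-1)^{1-D}$. In the first case, Lemma 4 gives $K=\Omega(m^\theta)$. In the second case, put $f=(-b^{-1/2})^t$ on the old features at level $t<D$, and zero inside filled branches. Each interior level contributes $u/b$ to $\|f\|_2^2$, and $(u/b)(\sqrt b-v+1)^2/v^2$ to $\|Pf\|_2^2$. The boundary levels contribute $O(1)$. Letting $D\to\infty$ gives the stated limit.

For (c), now let $b>r_0$ be any fixed integer, and let $\delta>0$ be small. By irrationality there is an $M$ such that, for large $m$, any $M$ consecutive multiples of $r$ are $\delta/b$-dense modulo $1$. A sufficiently large branch of size $s$ and label $x$ can thus be expanded into $b$ branches of sizes $s/b+O(bM)$, with labels within $\delta$ of $(x+\epsilon)/b$. The root is treated in the same way, with $x=1$.

We reach depth $\log_bm-O(1)$, with a constant depending on $b$ and $M$. The labels at depth $t$ are at most $\epsilon/(b-1)+2\delta+b^{-t}$, and all are bounded away from $1$. Applying Lemma 4 and then letting $\delta\to0$ gives

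$$\liminf\frac{\log K(m,n)}{\log m}\ge\log_b\frac{b-r_0}{r_0-1}-\frac12 .$$

The right side tends to $1/2$ as $b\to\infty$, which matches (a) when $r_0>2$. It exceeds $1/2$ when $r_0<2$ and $b>r_0/(2-r_0)$. ∎

**Remark 6.** The splitting of $P$ follows the proof of the $\ell_1$ isometry property of expanders [10], whose $\ell_q$ versions are studied in [9]. The limit in (b) is analogous to the spectral gap of a biregular tree [11].

### 4.2 Typical Maps

Superpolynomial condition numbers do not require the exact shapes used in Section 2.

**Theorem 3.** There is a constant $c_0>0$ such that, for all large odd $m$, at least a fraction $c_0$ of the semantic maps from $m$ to $m+2$ features satisfy $\kappa(P)\ge e^{c_0\sqrt m}$.

*Proof:* Since $\gcd(m,n)=1$, every support is a spanning tree, and Eq. 2 is an equality. One old feature has degree three and all others have degree two. Removing the former leaves three branches, with $s_1+s_2+s_3=m-1$ old features.

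Each branch is a rooted tree on $s_c+1$ new features, whose edges are labelled by old features. A new feature with $s$ old features below it must have parent entry $1-2s/m$. The remaining entries have the form $2(s+1)/m>0$. Such a tree is therefore a valid support exactly when all $s_c<m/2$.

Put $\omega_j=j^{j-1}/j!\asymp e^jj^{-3/2}$. By Cayley's formula, for a uniformly random map with its branches in random order, the probability of $(s_1,s_2,s_3)$ is proportional to

$$e^{-n}\prod_c\omega_{s_c+1}\asymp\prod_c(s_c+1)^{-3/2}.$$

There are $O(s+1)$ admissible triples with minimum $s$, and their other two entries are of order $m$. The total of these weights is thus $O(m^{-5/2})$. Triples with all $s_c\ge0.32m$ contribute $\Omega(m^{-5/2})$, so their probability is bounded below.

Condition on such a triple. The three branches are independent uniform rooted trees. Consider one with $N$ nodes, and put $t=\lfloor\sqrt N\rfloor$. There are $tj^{j-t-1}$ forests on $j$ labelled nodes with $t$ specified roots [12]. Hence the probability that some node at depth $t$ has exactly $j<N/2$ nodes outside its subtree is

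$$t\cdot\frac{j!}{(j-t)!\,j^t}\cdot\frac{\omega_j\,\omega_{N-j}}{\omega_N}.$$

Here we used that at most one node of a given depth has a subtree larger than $N/2$, which also makes these events disjoint. For $N/20\le j\le N/10$ the probability is $\Omega(1/N)$. With probability bounded below, all three branches therefore contain a path from the head, of length at least $\sqrt m/2$, along which every subtree has at least $0.28m$ old features.

Along these paths each new feature has parent entry at most $0.44$. Its entry towards the next old feature is at least $r-0.44>0.56$. Set $f=1$ at the old feature of degree three, extend $f$ along the paths so that successive rows cancel, and set it to zero elsewhere. Then $\|Pf\|_2\le\sqrt3\,(11/14)^{\sqrt m/2}$ while $\|f\|_2\ge1$. ∎

## References

[1] H.-J. Ye, D.-C. Zhan, Y. Jiang, and Z.-H. Zhou, "Heterogeneous few-shot model rectification with semantic mapping," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 43, no. 11, 2021, and its supplemental material.

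[2] V. Klee and C. Witzgall, "Facets and vertices of transportation polytopes," in *Mathematics of the Decision Sciences, Part 1*. American Mathematical Society, 1968.

[3] B. Hosseini and S. Steinerberger, "Intrinsic sparsity of Kantorovich solutions," *Comptes Rendus Mathématique*, vol. 360, 2022.

[4] A. B. Johnson and S. Steinerberger, "Rigidity of Kantorovich solutions in discrete optimal transport," arXiv:2311.18764, 2023.

[5] W. Ford, "Quantitative stability in discrete optimal transport," arXiv:2510.17407, 2025.

[6] R. T. Farouki, "The Bernstein polynomial basis: A centennial retrospective," *Computer Aided Geometric Design*, vol. 29, no. 6, 2012.

[7] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM Journal on Control and Optimization*, vol. 17, no. 6, 1979.

[8] W. P. Su, J. R. Schrieffer, and A. J. Heeger, "Solitons in polyacetylene," *Physical Review Letters*, vol. 42, 1979.

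[9] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices," in *Proceedings of the 37th Computational Complexity Conference*, 2022.

[10] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proceedings of the 46th Allerton Conference on Communication, Control, and Computing*, 2008.

[11] C. D. Godsil and B. Mohar, "Walk generating functions and spectral measures of infinite graphs," *Linear Algebra and its Applications*, vol. 107, 1988.

[12] J. W. Moon, *Counting Labelled Trees*. Canadian Mathematical Congress, 1970.
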